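# Order selection for normal mixtures by a convex penalized likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penalized likelihood methods for the number of components of a normal mixture usually require nonconvex optimization, and the ordinary Lasso has no effect because the proportions sum to one. We show that a Lasso whose weights depend on the component means does select the order. For univariate mixtures with unit variance, we maximize the average log-likelihood minus $\lambda\int e^{\theta^2}dG(\theta)$ over all mixing distributions $G$ on the line. Let $\lambda\to0$ and $\sqrt n\lambda\to\infty$. With probability tending to one, uniformly over mixtures of bounded order with bounded means, the solution of this convex program has no more atoms than the truth and has Hellinger error $O(\lambda)$. It has exactly the true number of atoms once an explicit signal strength exceeds a multiple of $\lambda$, and no method can determine the order when that strength is $o(n^{-1/2})$. We also determine which weights work on compact intervals. A smooth weight of size $o(e^{\theta^2/2})$ selects the order of every finite mixture if and only if it is, up to a constant, the cumulant generating function of a nondegenerate infinitely divisible law. No fixed smooth weight works for all mixtures with unequal variances, or for all location mixtures in two or more dimensions.

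**Keywords and phrases:** Normal mixture model, order selection, weighted Lasso, nonparametric maximum likelihood, infinite divisibility.

## 1. Introduction

Finite normal mixtures are the standard model for a population made of unobserved groups. The number of groups, called the order, usually has to be estimated, and this is a nonregular problem. An over-fitted mixture is not identifiable and its Fisher information is singular. For location mixtures with $k$ components, the minimax rate for the mixing distribution is only $n^{-1/(4k-2)}$ [9, 22], although each fixed mixture can be estimated at the rate $n^{-1/2}$.

Several likelihood methods are available. [12] and [8] proved the consistency of information criteria, which need the global maximum of a nonconcave likelihood for each candidate order. [1] and [15] fit one large model and fuse nearby components, while [11] shrinks the proportions. Huang, Tang and Yao [10] combined a concave penalty on the proportions with a repulsion between components. Their theorems concern some local maximizer and a fixed true mixture, and they assume an upper bound on the order and a compact parameter space. They also gave a condition for a penalty to produce sparsity, and found that the Lasso violates it. This raises the question of whether likelihood-based order selection has to be nonconvex.

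For univariate mixtures with a known common variance, it does not. We replace the Lasso $\sum_m\pi_m$ by $\sum_m\pi_mc(\mu_m)$, where $c$ is a fixed function. This penalty is linear in the mixing distribution $G$, so the criterion is concave in $G$ and can be maximized with no bound on the number of atoms.

We first take $c(\theta)=e^{\theta^2}$ and prove a deterministic result: the maximizer has no more atoms than any mixture that fits the data closely enough. It follows that the order is recovered as soon as
$$
s(G_0)=\min_m\ \pi_{m0}\prod_{l\ne m}(\mu_{m0}-\mu_{l0})^2 \tag{1.1}
$$
exceeds a multiple of the tuning parameter, which can be of order $n^{-1/2}$. This threshold is optimal at every true mixture $G_0$, up to constants depending on its order and its largest absolute mean. It is a product of the two quantities that [10] penalizes separately, proportions and distances.

We then characterize the weights that work. Under smoothness and growth conditions, they are exactly the cumulant generating functions of nondegenerate infinitely divisible laws, up to additive constants. Thus $\theta^2$ and $e^\theta$ select the order of every finite mixture, while $\theta^2+\theta^4$ does not. Finally, we prove that no fixed smooth weight suffices with unequal variances or in dimension $d\ge2$.

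Three other lines of work are close to ours. The first concerns the unpenalized nonparametric maximum likelihood estimator [13]. [18] showed that it has $O(\log n)$ atoms under subgaussian mixing. At finite mixtures its Hellinger rate is parametric up to logarithms [20], and exactly parametric when the means are confined to a known compact set [23]. These results do not identify the order.

The second is convex least squares over measures. [5] introduced a source condition for exact support recovery. [21] and [4] used Chebyshev systems to treat positive spikes without separation, and [19] studied the harder multivariate case. For $k$ spikes at spacing $t$, [3] proved support stability under noise of order $t^{2k-1}$, whereas our threshold for the count is $t^{2k-2}$. [2] brought this approach to mixtures and obtained the correct number of atoms for large $n$ under a source condition. Our results concern the likelihood, and our bound on the number of atoms is uniform over all proportions and spacings.

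The third is spectral. [7] thresholded the eigenvalues of a Toeplitz operator and found the minimax error exponents for the order over classes with a given minimal weight and separation. That result holds in any dimension and needs no bound on the means, so it is stronger than ours in those respects. Our threshold is matched by a lower bound at each individual mixture, and the same program also estimates the density and the mixing distribution at optimal rates.

Section 2 introduces the estimator and gives the deterministic theorem. Section 3 treats order selection and efficiency, including an unknown common variance. Section 4 gives the conditions on the penalty, and Section 5 concludes. All proofs are in the Appendix.

## 2. Convex penalized estimation

Let $\phi$ be the standard normal density and $\phi_\theta(x)=\phi(x-\theta)$. Let $f_G=\int\phi_\theta\,dG(\theta)$, with distribution function $F_G$. Write $|G|$ for the number of support points of $G$, and $\mathcal G_k(R)$ for the distributions on $[-R,R]$ with $|G|\le k$, where $R>0$. Given $X_1,\dots,X_n$, with empirical measure $\mathbb P_n$ and distribution function $F_n$, we maximize
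$$
L_n(G)=\mathbb P_n\log f_G-\lambda\int c\,dG \tag{2.1}
$$
over all probability measures on $\Theta$.

Either $\Theta$ is a compact interval and $c$ is continuously differentiable, or $\Theta=\mathbb R$ and $c(\theta)=e^{\theta^2}$. In both cases a maximizer exists, by tightness and upper semicontinuity. Let $\hat G$ be any maximizer, chosen measurably, and put $\hat f=f_{\hat G}$ and $\hat M=|\hat G|$. Differentiating $L_n$ in the direction of a point mass gives
$$
D(\theta):=\mathbb P_n(\phi_\theta/\hat f)-\beta-\lambda c(\theta)\le0\ \text{ on }\Theta,\qquad \beta=1-\lambda\int c\,d\hat G. \tag{2.2}
$$
Since $\int D\,d\hat G=0$, equality holds on the support of $\hat G$.

### 2.1. Motivating example

Let the data come from $N(0,1)$. If $\hat G$ is a single atom at an interior point $\hat\theta$, then $D''(\hat\theta)\le0$, that is,
$$
\frac1n\sum_{i=1}^n(X_i-\hat\theta)^2\le1+\lambda c''(\hat\theta). \tag{2.3}
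$$
For the ordinary Lasso, $c\equiv1$. Then (2.3) forces the sample variance to be at most one, an event whose probability tends to $1/2$. For $c(\theta)=\theta^2$ the right side is $1+2\lambda$, and this obstruction disappears when $\sqrt n\lambda\to\infty$.

With several components the fitted atoms move in response to the penalty, and convexity of $c$ is no longer enough. We therefore ask what would follow if $\hat G$ had one atom too many. Below, a functional $\Lambda$ always acts on the variable $\theta$.

**Lemma 1.** *Let $F_0$ be a mixture of $k$ distinct laws $N(\mu_m,v_m)$ with $0<v_m\le1$, zero proportions being allowed. Suppose that the support of $\hat G$ contains points $\theta_0<\dots<\theta_k$. Then there is a nonzero functional*
$$
\Lambda u=\sum_{j=0}^ka_ju(\theta_j)+\sum_{j=1}^kb_ju'(\theta_j)
$$
*for which $q(x)=\Lambda\phi_\theta(x)/\hat f(x)$, $Q(t)=\int q\phi_t$ and $\Gamma(z)=\Lambda e^{z\theta}$ have the following properties.*

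*a. The function $q$ has mean zero under each $N(\mu_m,v_m)$, and $Q\ge0$.*

*b. For all real $z$, $\Gamma(z)=\int e^{z\theta}Q(\theta+z)\,d\hat G(\theta)\ge0$.*

*c. $\beta\Gamma(0)+\lambda\Lambda c\le\int q\,d(F_n-F_0)$.*

If $c$ is a positive mixture of exponentials, then $\Lambda c$ is an integral of the nonnegative function $\Gamma$. Part c then says that an extra atom can appear only when the sampling error is at least comparable to $\lambda$.

### 2.2. A deterministic bound on the order and the error

Let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and define
$$
\|F-F'\|_*=\int|F(x)-F'(x)|\,e^{x^2/5}dx .
$$
If the data are i.i.d. from a normal mixture $F_0$ with means in $[-R,R]$ and variances at most one, then
$$
E\|F_n-F_0\|_*\le n^{-1/2}\int\{F_0(1-F_0)\}^{1/2}e^{x^2/5}dx\le C_Rn^{-1/2}. \tag{2.4}
$$

**Theorem 1.** *Let $\Theta=\mathbb R$ and $c(\theta)=e^{\theta^2}$. For each $R$ there is a constant $C$ with the following property. For any data, any $k\ge1$ and any $G_0\in\mathcal G_k(R)$ such that*
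$$
C^k\|F_n-F_{G_0}\|_*\le\lambda\le C^{-k}, \tag{2.5}
$$
*every maximizer of (2.1) satisfies:*

*a. $\hat M\le k$;*

*b. $h(\hat f,f_{G_0})\le C^k\lambda$;*

*c. all atoms of $\hat G$ lie in $[-C\sqrt k,C\sqrt k]$.*

*Part a also holds if $F_{G_0}$ in (2.5) is replaced by any $k$-component normal mixture with means in $[-R,R]$ and possibly unequal variances in $(0,1]$.*

**Remark 1.** Neither $k$ nor $R$ enters the program. By (2.4) and the last statement, $\hat M$ is also a uniformly valid lower confidence bound for the order in the unequal-variance model of [10], after the data are scaled by an upper bound on the standard deviations.

Because the constants grow only exponentially in $k$, a single tuning sequence serves all orders at once.

**Corollary 1.** *In the setting of Theorem 1, let $\lambda=n^{-a}$ with $0<a<1/2$, and let the data be i.i.d. from $f_{G_0}$. With probability tending to one, uniformly over all distributions $G_0$ on $[-R,R]$, we have $\hat M\le|G_0|$ and $h(\hat f,f_{G_0})\le n^{-a+o(1)}$.*

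## 3. Order selection and asymptotic properties

In this section $\Theta=\mathbb R$ and $c(\theta)=e^{\theta^2}$. The data are i.i.d. from $f_0=f_{G_0}$, where $G_0=\sum_{m=1}^{M_0}\pi_{m0}\delta_{\mu_{m0}}$ has exactly $M_0$ atoms. We write $W_1$ for the Wasserstein distance.

**Theorem 2.** *There is a constant $A=A(M_0,R)$ such that the following hold whenever $G_0$ is supported on $[-R,R]$.*

*a. If $0<\lambda\le1/A$, then with probability at least $1-A/(\lambda\sqrt n)$,*
$$
\hat M\le M_0,\qquad h(\hat f,f_0)\le A\lambda,\qquad W_1(\hat G,G_0)\le A\lambda^{1/(2M_0-1)}.
$$
*On the same event, $\hat M=M_0$ if $s(G_0)>A\lambda$.*

*b. If $M_0\ge2$, there is $G_1\in\mathcal G_{M_0-1}(R)$ such that every estimator $\tilde M$ satisfies*
$$
P_{G_0}(\tilde M\ne M_0)+P_{G_1}(\tilde M\ge M_0)\ge1-A\sqrt n\,s(G_0).
$$

Taking $\lambda=A/(\delta\sqrt n)$ gives three optimal orders together, with probability at least $1-\delta$: the threshold $n^{-1/2}$ for $s(G_0)$, the rate $n^{-1/2}$ for the density, and the minimax rate $n^{-1/(4M_0-2)}$ for $G_0$.

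### 3.1. Computation and tuning

The choice above uses bounds on $M_0$ and $R$. Without them, one can take $\lambda_n=a_n/\sqrt n$ with $a_n\to\infty$ arbitrarily slowly, at the cost of a factor $a_n$. By concavity, (2.2) is also sufficient for optimality. A candidate from any algorithm can therefore be checked by inspecting one function of one variable. Our theorems concern exact maximizers.

Suppose next that the components have an unknown common variance $\sigma_0^2$. For each $\sigma\in\{e^{j/\sqrt n}:j\in\mathbb Z,\ |j|\le n\}$, solve (2.1) for the data $X_i/\sigma$ and call the solution $\hat G_\sigma$. Retain the values of $\sigma$ for which
$$
\sup_x|F_n(x)-F_{\hat G_\sigma}(x/\sigma)|\le\delta_n. \tag{3.1}
$$
Among these, choose a fit with the fewest atoms and transform it back to the original scale. If none is retained, choose any fit.

### 3.2. Oracle properties

Let $\psi_0$ collect the free parameters of the true mixture, with the means in increasing order, and let $I(\psi_0)$ be their Fisher information. Let $\hat\psi$ be the fitted parameter. Let $\tilde\psi$ be the result of one Newton step from $\hat\psi$ for the unpenalized $\hat M$-component log-likelihood.

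**Theorem 3.** *Let $n^{-1/2}\ll\lambda_n\ll\delta_n\ll n^{-1/4}$. For every fixed finite univariate normal mixture with unit variance,*
$$
P(\hat M=M_0)\to1,\qquad \sqrt n(\tilde\psi-\psi_0)\to N\{0,I(\psi_0)^{-1}\}\ \text{ in distribution}.
$$
*The same holds for the procedure based on (3.1) when the common variance is unknown and is included in $\psi_0$.*

In particular, Wald statistics for the component parameters have their usual chi-square limits.

## 4. Conditions on the penalty

We now fix $c$ and a sequence $0\le\lambda_n\to0$, and take $\Theta$ compact, as in [10]. Let $G_0$ be finite, with atoms in the interior of $\Theta$. We say that the penalty *selects the order at $G_0$* if $P_{G_0}(\hat M=|G_0|)\to1$. The relevant condition is the following.

**(ID)** There is a nonzero finite positive measure $\rho$ such that $c''(\theta)=\int e^{z\theta}\rho(dz)$ for all real $\theta$.

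Equivalently,
$$
c(\theta)=c(0)+c'(0)\theta+\int\frac{e^{z\theta}-1-z\theta}{z^2}\,\rho(dz). \tag{4.1}
$$
By Kolmogorov's form of the Lévy–Khintchine formula, this says that $c-c(0)$ is the cumulant generating function of a nondegenerate infinitely divisible law.

**Theorem 4.** *Consider univariate mixtures with unit variance, and let $c\in C^3(\mathbb R)$.*

*a. If (ID) holds and $\sqrt n\lambda_n\to\infty$, then for every $\Theta=[-T,T]$ the penalty selects the order at every finite $G_0$ supported in $(-T,T)$.*

*b. Conversely, if this conclusion holds and $c(\theta)=o(e^{\theta^2/2})$ as $|\theta|\to\infty$, then (ID) holds and $\sqrt n\lambda_n\to\infty$.*

The penalty $\sum_m\pi_m\mu_m^2$ corresponds to a normal law, and the weight $e^\theta$ to a Poisson law. The weight $e^{\theta^2}$ corresponds to a compound Poisson law with $N(0,2)$ jumps. The ordinary Lasso corresponds to a degenerate law. Every polynomial of degree greater than two fails, because a Laplace transform of a positive measure has polynomial growth only if it is constant.

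The program (2.1) and the condition (2.2) make sense for other normal kernels $\phi_\theta$. There the answer is negative.

**Theorem 5.** *Let $\Theta$ be a compact box with nonempty interior, let $c\in C^4(\Theta)$, and let $0\le\lambda_n\to0$.*

*a. For the kernel $N(\theta,I_d)$ with $d\ge2$, the penalty fails to select the order at some $G_0$ with at most three atoms, all interior.*

*b. For the univariate kernel $N(\mu,v)$ with $\theta=(\mu,v)\in\Theta\subset\mathbb R\times(0,\infty)$, it fails at some finite $G_0$ with interior atoms.*

## 5. Conclusion and discussion

For univariate normal mixtures with a known common variance, the failure of the Lasso noted in [10] comes from its constant weights. With suitable weights, one convex program selects the order and estimates the mixture, with finite sample guarantees that require no separation.

Theorem 5 concerns a single program with a fixed weight. It does not exclude weights computed from the data, or other uses of convex programs. For example, a projection on an independent uniformly random direction almost surely preserves the order of a multivariate mixture with common covariance, so Theorem 3 recovers that order. For unequal variances we obtain only the lower confidence bound of Remark 1.

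Our constants are not explicit, and the calibration of $\lambda$ in moderate samples remains to be studied. We also do not know whether Theorem 1a holds with $C^k$ replaced by a constant free of $k$, or whether the growth condition in Theorem 4b can be dropped.

## Appendix: Proofs

Constants $C$ may change from line to line. Put $[q]=\sup_x|q'(x)|e^{-x^2/5}$. For the univariate mixtures $F_0$ of Section 2, integration by parts gives
$$
\Big|\int q\,d(F_n-F_0)\Big|\le[q]\,\|F_n-F_0\|_*. \tag{A.1}
$$

We use two classical consequences of Rolle's theorem.

**(Z1)** A nonzero function $\sum_jp_j(x)e^{\theta_jx}$, with real $\theta_j$ and real polynomials $p_j$, has fewer than $\sum_j(\deg p_j+1)$ real zeros.

**(Z2)** Let $q\not\equiv0$ be continuous, with at most exponential growth and at most $N$ sign changes. Then its convolution with a normal density has at most $N$ real zeros, counted with multiplicity.

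For (Z2), the convolution is, after rescaling, a positive function times a Laplace transform $\int\tilde q(x)e^{tx}dx$, where $\tilde q$ has the signs of $q$. Applying $d/dt-x_0$ at a sign change $x_0$ removes that sign change from $\tilde q$ and at most one zero from the transform. Induction gives the claim. Sign counting of this kind was applied to mixture likelihoods in [14] and to unequal variances in [16].

**Proof of Lemma 1.** For any $\Lambda$, the function $q$ has at most exponential growth, since $\hat f/\phi\ge C^{-1}e^{-C|x|}$. Let $u_v(t)$ be the mean of $q$ under $N(t,v)$. The $2k$ equations
$$
u_{v_m}(\mu_m)=u_{v_m}'(\mu_m)=0,\qquad m=1,\dots,k,
$$
are linear and homogeneous in the $2k+1$ coefficients of $\Lambda$. Choose a nonzero solution. By (Z1), $q$ has at most $2k$ sign changes.

Let $v$ be the smallest variance, shared by $k_1$ components. By (Z2), $u_v$ has at most $2k$ zeros with multiplicity, and at least $k_1$ of them are multiple. A zero of multiplicity $r\ge2$ contributes at most $r-2$ sign changes. Hence $u_v$ has at most $2k-2k_1$ sign changes.

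For $v'>v$, the function $u_{v'}$ is a normal convolution of $u_v$. We can therefore repeat the argument at each successive variance. At the largest variance no sign change remains, so $Q=u_1$ has none. Replacing $\Lambda$ by $-\Lambda$ if necessary proves part a.

We have $\phi_\theta(x)e^{zx-z^2/2}=e^{z\theta}\phi_{\theta+z}(x)$. Applying this identity to $q\hat f=\Lambda\phi_\theta$, and then to $\hat f=\int\phi_\theta\,d\hat G$, gives part b:
$$
\Gamma(z)=\int q(x)\hat f(x)e^{zx-z^2/2}dx=\int e^{z\theta}Q(\theta+z)\,d\hat G(\theta).
$$

By (2.2), $D(\theta_j)=0$ for all $j$. Also $D'(\theta_j)=0$ for $j\ge1$, except that we only have $D'(\theta_k)\ge0$ when $\theta_k$ is the right endpoint of $\Theta$. Letting $z\to\infty$ in $\Gamma(z)\ge0$ shows that $b_k\ge0$. Thus
$$
0\le\Lambda D=\mathbb P_nq-\beta\Gamma(0)-\lambda\Lambda c.
$$
Since $\int q\,dF_0=0$, part c follows. ∎

Let $\nu=N(0,2)$, so that $\int e^{z\theta}d\nu(z)=e^{\theta^2}$. The next bound does not depend on the positions of the nodes, which is why $\Theta$ need not be compact.

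**Lemma 2.** *Let $\Lambda$ be a linear combination of values and first derivatives at $N$ real points. Put $\Gamma(z)=\Lambda e^{z\theta}$ and $g(x)=\Lambda e^{x\theta-\theta^2/2}$. For an absolute constant $C$,*
$$
|g(x)|+|g'(x)|\le C^N(1+|x|)e^{x^2/6}\int|\Gamma|\,d\nu .
$$

*Proof.* By approximating derivatives with difference quotients and doubling $N$, we may assume that $\Lambda u=\sum_{j\le N}a_ju(\theta_j)$. Put
$$
\Psi(\xi)=\sum_ja_je^{\theta_j^2}e^{i\xi\theta_j}=e^{\xi^2/4}\int\Gamma(z)e^{i\xi z/2}d\nu(z).
$$
Then $|\Psi(\xi)|\le e^{N/4}\int|\Gamma|\,d\nu$ for $|\xi|\le\sqrt N$.

Turán's lemma [17] states that, for a sum $\Psi$ of $N$ exponentials with purely imaginary exponents and intervals $J\subset J'$,
$$
\sup_{J'}|\Psi|\le(C|J'|/|J|)^{N-1}\sup_J|\Psi|,
$$
where $C$ is absolute. Hence, for all real $\xi$,
$$
|\Psi(\xi)|\le C^N\max(1,|\xi|/\sqrt N)^N\int|\Gamma|\,d\nu.
$$

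Now $e^{x\theta-\theta^2/2}=e^{x^2/6}e^{\theta^2}e^{-3(\theta-x/3)^2/2}$. With $\xi\sim N(0,3)$, this gives
$$
g(x)=e^{x^2/6}E\{e^{-i\xi x/3}\Psi(\xi)\}.
$$
The lemma follows because $E\{(1+|\xi|)\max(1,|\xi|/\sqrt N)^N\}\le C^N$. ∎

**Proof of Theorem 1.** Constants depend only on $R$. Let $F_0$ be the comparison mixture and $\varepsilon=\|F_n-F_0\|_*$. We take the constant in (2.5) large enough for each requirement below.

*Step 1: bounds on the fit.* Put $R'=R+3$. Since $\varepsilon\le1/5$,
$$
F_n(-R')\le\int_{-R'}^{-R'+1}F_n\le P\{N(0,1)\le-2\}+\varepsilon<1/4.
$$
The right tail is similar, so at least half of the data lie in $[-R',R']$.

Let $m(x)=\hat f(x)/\phi(x)=\int e^{x\theta-\theta^2/2}d\hat G$, so that $m(x)\le e^{x^2/2}$. Since $c\ge c(0)=1$, the inequality $D(0)\le0$ gives $\mathbb P_n(1/m)\le\beta+\lambda\le1$. This has two consequences. First,
$$
\beta\ge\tfrac12e^{-R'^2/2}-\lambda\ge0.
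$$
Second, $m(x_0)\ge1/2$ for some $x_0\in[-R',R']$.

Choose $R''$ so that $e^{R'|\theta|-\theta^2/2}\le1/4$ for $|\theta|>R''$. Then $\hat G[-R'',R'']\ge\frac14e^{-R'^2/2}$, and so $1/m(x)\le Ce^{C|x|}$. The ratio $m'/m$ is the posterior mean of $\theta$ given $x$ under the prior $\hat G$. Jensen's inequality therefore gives $\exp\{(x-m'/m)^2/2\}\le e^{x^2/2}/m$. In summary,
$$
1/m(x)\le Ce^{C|x|},\qquad |m'(x)/m(x)|\le C(1+|x|). \tag{A.2}
$$

By Lemma 2 and (A.2), there is $K=C^k$ such that, for every $\Lambda$ with at most $2k$ nodes, the function $q=\Lambda\phi_\theta/\hat f=g/m$ satisfies
$$
[q]\le K\int|\Gamma|\,d\nu. \tag{A.3}
$$
We will enlarge $K$ once more, in (A.5). By (2.5) we may assume that $K\varepsilon\le\lambda/2$ and $K^2\lambda\le1$.

*Step 2: part a.* Suppose that $\hat M>k$, and take $\Lambda$ from Lemma 1. Then $\Gamma\ge0$, $\Gamma\not\equiv0$ and $\Lambda c=\int\Gamma\,d\nu>0$. Lemma 1c, (A.1) and (A.3) give
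$$
\lambda\int\Gamma\,d\nu\le K\varepsilon\int\Gamma\,d\nu,
$$
a contradiction. Steps 1 and 2 allow unequal variances, so the last statement of the theorem is also proved.

*Step 3: part b.* Let $f_0=f_{G_0}$ and $\Delta=\hat G-G_0$. By part a, $\Delta$ has at most $2k$ atoms. Now put $\Gamma(z)=\int e^{z\theta}d\Delta$, with negative part $\Gamma_-$, and define
$$
\chi^2=\int\frac{(f_0-\hat f)^2}{\hat f},\quad B=\int c\,d\hat G,\quad y=\int c\,d\Delta=\int\Gamma\,d\nu,\quad J=\int\Gamma_-\,d\nu.
$$
Here $\chi<\infty$ by (A.2). Also $\int|\Gamma|\,d\nu=y+2J$ and $y\ge-J$.

Let $q=(f_0-\hat f)/\hat f$, so that $\int q\,dF_0=\chi^2$. Integrating (2.2) against $G_0$ gives $\mathbb P_nq+\lambda y\le0$. By (A.1) and (A.3), $\chi^2+\lambda y\le\frac\lambda2(y+2J)$. Thus
$$
\chi^2+\lambda y/2\le\lambda J. \tag{A.4}
$$

We bound $J$ by polynomial interpolation, in the spirit of the moment comparisons in [22, 23]. Take $k$ points of $[-R,R]$ that include the atoms of $G_0$, and list each twice as $t_1,\dots,t_{2k}$. Put $\omega_r(\theta)=\prod_{i\le r}(\theta-t_i)$. The Hermite interpolant of $\theta\mapsto e^{z\theta}$ at these nodes is
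$$
p_z=\sum_{r<2k}d_r(z)\omega_r,\qquad |d_r(z)|\le|z|^re^{R|z|}/r!.
$$
The remainder equals $z^{2k}e^{z\xi}\omega_{2k}(\theta)/(2k)!$ for some real $\xi$. It is nonnegative and vanishes on the support of $G_0$. Therefore $\Gamma(z)\ge\int p_z\,d\Delta$.

Let $Z,Z'$ be independent standard normals and $\tilde\omega_r(x)=E\omega_r(x+iZ)$. Then $\int\tilde\omega_r\phi_\theta=\omega_r(\theta)$. The Cauchy–Schwarz inequality and the bound $\theta^{2r}\le r!\,e^{\theta^2}$ give
$$
\Big(\int\omega_r\,d\Delta\Big)^2\le\chi^2\int\tilde\omega_r^2\hat f\le\chi^2\int E(|\theta|+|Z|+|Z'|+R)^{2r}d\hat G\le C^{r+1}r!\,B\chi^2 .
$$
Also $\int|z|^re^{R|z|}d\nu\le C^{r+1}\sqrt{r!}$. Summing over $r<2k$, we obtain
$$
J\le K\chi\sqrt B. \tag{A.5}
$$

By (A.4) and (A.5),
$$
\lambda y/2\le\lambda K\chi\sqrt B-\chi^2\le\lambda^2K^2B/4,
$$
so $y\le B/2$. Since $B\le y+e^{R^2}$, it follows that $B\le2e^{R^2}$. Using $y\ge-J$ in (A.4) gives $\chi^2\le\frac32\lambda K\chi\sqrt B$. Hence
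$$
h(\hat f,f_0)\le\chi\le C^k\lambda. \tag{A.6}
$$

*Step 4: part c.* Let $\theta$ be an atom of $\hat G$ and $q_\theta=\phi_\theta/\hat f$. The equation $D(\theta)=0$ gives
$$
\lambda e^{\theta^2}=\lambda B+\mathbb P_nq_\theta-1\le\lambda B+\varepsilon[q_\theta]+\chi\Big(\int\phi_\theta^2/\hat f\Big)^{1/2}.
$$
By (A.2), $[q_\theta]\le Ce^{3\theta^2/4+C|\theta|}$ and $\int\phi_\theta^2/\hat f\le Ce^{\theta^2+C|\theta|}$. Thus $e^{\theta^2}\le C^ke^{4\theta^2/5}$, which proves part c. ∎

We next recall Gaussian quadrature. If $G_0$ is supported on $[-R,R]$ and $|G_0|>k$, its $k$-point Gauss rule $G_1$ belongs to $\mathcal G_k(R)$ and satisfies
$$
\Big|\int u\,d(G_0-G_1)\Big|\le\frac{\sup_{[-R,R]}|u^{(2k)}|}{(2k)!}\,\min_p\int p^2dG_0 \tag{A.7}
$$
for all $u\in C^{2k}$. The minimum is over monic polynomials of degree $k$.

**Proof of Corollary 1.** Let $k=\lceil2\log n/\log\log n\rceil$, so that $C^k=n^{o(1)}$. If $|G_0|\le k$, apply Theorem 1 at the order $|G_0|$, together with (2.4).

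Otherwise let $G_1$ be the $k$-point Gauss rule. The minimum in (A.7) is at most $R^{2k}$, and Cramér's inequality gives $|\phi^{(r)}(x)|\le\sqrt{r!}\,e^{-x^2/4}$. Hence
$$
\|F_{G_0}-F_{G_1}\|_*+\int|f_{G_0}-f_{G_1}|\le CR^{2k}/\sqrt{(2k)!}=n^{-2+o(1)}.
$$
The result follows from (2.4) and Theorem 1 applied to $G_1$. ∎

**Proof of Theorem 2.** Write $k=M_0$. Constants now depend on $k$ and $R$.

For part a, (2.4) and Markov's inequality show that (2.5) holds with the stated probability. On this event Theorem 1 gives the first two bounds and confines $\hat G$ to a fixed interval. The $r$th moment of $G$ is the mean of the $r$th Hermite polynomial under $f_G$. So (A.6) and the Cauchy–Schwarz inequality give
$$
\Big|\int\theta^r\,d(\hat G-G_0)\Big|\le C\lambda,\qquad r\le2k-1. \tag{A.8}
$$
Proposition 1 of [22] states that two members of $\mathcal G_k(1)$ whose first $2k-1$ moments differ by at most $\delta$ are within $O(k\delta^{1/(2k-1)})$ in $W_1$. After rescaling, this gives the third bound.

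Suppose that $\hat M<k$. There is then a monic polynomial $p$ of degree $k-1$, with bounded coefficients, that vanishes on the support of $\hat G$. By (A.8), $\int p^2dG_0\le C\lambda$. Lagrange's formula for the leading coefficient gives
$$
1=\sum_m\frac{p(\mu_{m0})}{\prod_{l\ne m}(\mu_{m0}-\mu_{l0})}\le\Big(\int p^2dG_0\Big)^{1/2}\Big(\frac{k}{s(G_0)}\Big)^{1/2}.
$$
Thus $s(G_0)\le C\lambda$, which completes part a.

For part b, let $G_1$ be the $(k-1)$-point Gauss rule. The choices $p(\theta)=\prod_{l\ne m}(\theta-\mu_{l0})$ show that the minimum in (A.7) is at most $s(G_0)$. Hence $|f_0-f_{G_1}|\le Cs(G_0)e^{C|x|}\phi$. Since $f_0\ge e^{-R|x|-R^2/2}\phi$, we get $h(f_0,f_{G_1})\le Cs(G_0)$. The total variation distance between the two laws of the sample is at most $\sqrt n\,h(f_0,f_{G_1})$, and the claim follows. ∎

**Proof of Theorem 3.** We first show that, with probability tending to one, the fit has at most $M_0$ components and is within $2\delta_n$ of the truth in Kolmogorov distance. For unit variance this follows from Theorem 2.

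For unknown variance, let $\sigma_n$ be the grid point nearest to $\sigma_0$, and let $G_n$ be the law of $\mu/\sigma_n$ when $\mu\sim G_0$. The law of $X_i/\sigma_n$ is the convolution of $G_n$ with a centered normal law of variance $1+O(n^{-1/2})$. Its empirical distribution function is therefore within $O_p(n^{-1/2})$ of $F_{G_n}$, both uniformly and in $\|\cdot\|_*$. By Theorem 1, with probability tending to one, $\hat G_{\sigma_n}$ has at most $M_0$ atoms and satisfies (3.1). The selected fit then has both properties.

Now consider any sequence of mixtures with at most $M_0$ components and a common variance that converges uniformly to the true distribution function. No subsequence can have variance tending to $0$ or $\infty$, and no nonvanishing proportion can escape to infinity. By the identifiability of finite normal mixtures, the order is eventually $M_0$ and the parameters converge to $\psi_0$.

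The map from $\psi$ to the distribution function has an injective derivative at $\psi_0$, so $\hat\psi-\psi_0=O_p(\delta_n)$. The $M_0$-component model is regular at $\psi_0$, with locally dominated third derivatives. Taylor's formula gives
$$
\tilde\psi-\psi_0=I(\psi_0)^{-1}\mathbb P_n\nabla\log f_{\psi_0}+O_p(\delta_n^2).
$$
Since $\delta_n^2=o(n^{-1/2})$, the central limit theorem completes the proof. ∎

**Proof of Theorem 4a.** Write $k=M_0$ and $\varepsilon_n=\|F_n-F_{G_0}\|_*$. By (2.4), $\varepsilon_n/\lambda_n\to0$ in probability. By passing to almost surely convergent subsequences, it suffices to treat deterministic data with $\varepsilon_n/\lambda_n\to0$.

For $G$ on $[-T,T]$ we have $|\{\log(f_G/\phi)\}'|\le T$. Thus $L_n(\hat G)\ge L_n(G_0)$ and (A.1) give
$$
\int f_0\log(f_0/\hat f)\le2T\varepsilon_n+C\lambda_n\to0.
$$
Hence $\hat G\to G_0$ weakly, and $\hat M\ge k$ eventually. Also $\beta\to1$.

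Suppose that $\hat M>k$ along a subsequence, and take $\Lambda_n,q_n,Q_n$ from Lemma 1. List the nodes as $(\tau_0,\dots,\tau_{2k})=(\theta_0,\theta_1,\theta_1,\dots,\theta_k,\theta_k)$. In terms of divided differences,
$$
\Lambda_nu=\sum_{r=0}^{2k}\gamma_r\,u[\tau_0,\dots,\tau_r].
$$
Rescale by a positive factor so that $\sum\gamma_r^2=1$, and pass to a subsequence on which all $\gamma_r$ and $\tau_r$ converge. Then $\Lambda_nu\to\Lambda u$ for all $u\in C^{2k}$, where $\Lambda\ne0$.

Since $|u[\tau_0,\dots,\tau_r]|\le\sup_{[-T,T]}|u^{(r)}|$, we have $|q_n|+|q_n'|\le Ce^{C|x|}$. Lemma 1c and (A.1) give $\lambda_n\Lambda_nc\le C\varepsilon_n$. The function $c$ is smooth by (ID), so
$$
\Lambda c\le0. \tag{A.9}
$$

The limit $q=\Lambda\phi_\theta/f_0$ is nonzero, and it has at most $2k$ zeros by (Z1). By dominated convergence, $Q(t)=\int q\phi_t$ is nonnegative and vanishes at the $k$ true means. Each of these zeros is at least double. By (Z2), they are exactly double and there are no others. Passing to the limit in Lemma 1b gives
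$$
\Gamma(z):=\Lambda e^{z\theta}=\sum_m\pi_{m0}e^{z\mu_{m0}}Q(\mu_{m0}+z).
$$
Hence $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma''(0)>0$. For $z\ne0$, the term with the largest or the smallest mean is positive. Thus $\Lambda$ annihilates affine functions, and $\Gamma(z)/z^2$ extends to a positive continuous function. By (4.1),
$$
\Lambda c=\int\Gamma(z)z^{-2}\rho(dz)>0,
$$
contradicting (A.9). ∎

The negative results rest on a necessary condition, which is a likelihood analogue of the source condition of [5]. Let $\phi_\theta$ be the density of $N(\theta,I_d)$, $d\ge1$, or of $N(\mu,v)$. Let $G_0$ have interior atoms $\theta_{m0}$, and let $V\subset L^2(f_0)$ be spanned by the functions $\phi_{\theta_{m0}}/f_0$ and the coordinates of $\nabla_\theta\phi_{\theta_{m0}}/f_0$.

These functions are linearly independent, so their Gram matrix is invertible. There is therefore a unique $w\in V$ such that $u(\theta)=\int w\phi_\theta$ agrees with $c$ to first order at every atom.

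**Lemma 3.** *Let $c\in C^2$. If the penalty selects the order at $G_0$, then $\sqrt n\lambda_n\to\infty$, and $u(\theta)\le c(\theta)$ for every $\theta\in\Theta$ with $\phi_\theta/f_0\in L^2(f_0)$.*

*Proof.* Work on the event $\hat M=M_0$. The uniform law of large numbers over mixing distributions on $\Theta$, together with the identifiability of finite mixtures, gives $\hat\psi\to\psi_0$ in probability after relabeling. Stationarity gives $\mathbb P_n\nabla\log f_{\hat\psi}=O(\lambda_n)$. Since $I(\psi_0)$ is nonsingular, $\hat\psi-\psi_0=O_p(r_n)$, where $r_n=\lambda_n+n^{-1/2}$.

Fix an admissible $\theta$ that is not an atom. Write the projection of $\phi_\theta/f_0$ on $V$ as $\sum_m(a_m\phi_{\theta_{m0}}+b_m\cdot\nabla\phi_{\theta_{m0}})/f_0$. For a parameter $\psi$ with atoms $\theta_m$, define
$$
\Lambda_\psi\eta=\eta(\theta)-\sum_m\{a_m\eta(\theta_m)+b_m\cdot\nabla\eta(\theta_m)\},\qquad q_\psi(x)=\frac{\Lambda_\psi\{t\mapsto\phi_t(x)\}}{f_\psi(x)}.
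$$
The function $q_{\psi_0}$ is orthogonal to $V$, and it is nonzero by linear independence. Since $1\in V$,
$$
\int q_\psi f_\psi=\Lambda_\psi1=\Lambda_{\psi_0}1=0
$$
for all $\psi$. Differentiating at $\psi_0$ shows that $\nabla_\psi q_{\psi_0}$ has mean zero, because the scores lie in $V$. Near $\psi_0$, the gradient $\nabla_\psi q_\psi$ has an $f_0$-integrable envelope. Hence $\mathbb P_nq_{\hat\psi}=\mathbb P_nq_{\psi_0}+o_p(r_n)$.

Moreover $\Lambda_{\psi_0}u=\int wq_{\psi_0}f_0=0$, so $\Lambda_{\psi_0}c=c(\theta)-u(\theta)$. Since $D$ vanishes to first order at the fitted atoms,
$$
0\ge D(\theta)=\Lambda_{\hat\psi}D=\mathbb P_nq_{\psi_0}-\lambda_n\{c(\theta)-u(\theta)\}+o_p(r_n).
$$
The variable $\sqrt n\,\mathbb P_nq_{\psi_0}$ has a nondegenerate normal limit. The inequality can thus hold with probability tending to one only if $\sqrt n\lambda_n$ has no bounded subsequence. Dividing by $\lambda_n$ then gives $u(\theta)\le c(\theta)$. ∎

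We record two consequences for the location kernels.

First, let $S$ be a finite set of interior points containing $0$, and suppose that the order is selected at every $G_0$ with support $S$. Let the mass at $0$ tend to one. The kernel $\int\phi_\theta\phi_t/f_0$ converges, with its derivatives, to $e^{\theta\cdot t}$, and the limiting Gram matrix is nonsingular. Lemma 3 therefore gives
$$
u_S\le c\ \text{ on }\Theta. \tag{A.10}
$$
Here $u_S$ is the unique function $\sum_{t\in S}\ell_t(\theta)e^{t\cdot\theta}$, with affine $\ell_t$, that agrees with $c$ to first order on $S$.

Second, an affine $c$ does not select the order at a single atom. This follows from (2.3), applied to the first coordinate.

**Proof of Theorem 4b.** Lemma 3 gives $\sqrt n\lambda_n\to\infty$. Since $T$ is arbitrary, (A.10) holds on $\mathbb R$ for every finite $S\ni0$. It is unaffected by subtracting an affine function from $c$, so assume that $c(0)=c'(0)=0$. Put
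$$
\bar c(\theta)=\frac{c(\theta)}{\theta^2}\in C^1(\mathbb R),\qquad \kappa_t(\theta)=\frac{e^{t\theta}-1-t\theta}{(t\theta)^2}=\sum_{j\ge0}\frac{(t\theta)^j}{(j+2)!}>0.
$$
The kernel $\kappa$ is positive definite, and its reproducing kernel Hilbert space $\mathcal H$ contains all polynomials. For finite $S$, let $I_S$ denote first-order interpolation on $S$ from the span of $\{\kappa_t,\partial_t\kappa_t:t\in S\}$, with $I_\emptyset=0$. On $\mathcal H$, it is the orthogonal projection onto that span.

If $0\notin S$, then $\theta^2I_S\bar c=u_{S\cup\{0\}}$ by uniqueness. By (A.10) and continuity in the nodes,
$$
I_S\bar c\le\bar c\quad\text{for every finite }S. \tag{A.11}
$$

Let $\rho_T$ maximize
$$
2\int\bar c\,d\rho-\iint\kappa_t(\theta)\,\rho(dt)\rho(d\theta)
$$
over finite positive measures on $[-T,T]$. A maximizer exists because $\kappa$ is bounded away from zero there. Put $\bar c_T=\int\kappa_t\,\rho_T(dt)\in\mathcal H$. Optimality gives $\bar c_T\ge\bar c$ on $[-T,T]$, with equality on the support of $\rho_T$. The two functions therefore agree to first order on the part $S^*$ of the support that lies in $(-T,T)$.

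Choose increasing finite sets $S_j\subset S^*$ with dense union. By (A.11), $I_{S_j}\bar c_T=I_{S_j}\bar c\le\bar c$. The projections $I_{S_j}$ converge strongly to a projection $P$ whose range contains $\kappa_t$ for every $t\in S^*$. Let $a_\pm$ be the masses of $\rho_T$ at $\pm T$. Then, on $[-T,T]$,
$$
0\le\bar c_T-\bar c\le(1-P)\bar c_T=(1-P)(a_+\kappa_T+a_-\kappa_{-T}).
$$
Equality on the support and positivity of $\kappa$ give $a_\pm\kappa_T(T)\le|\bar c(\pm T)|$. By the reproducing property,
$$
0\le\bar c_T(\theta)-\bar c(\theta)\le\kappa_\theta(\theta)^{1/2}\,\frac{|\bar c(T)|+|\bar c(-T)|}{\kappa_T(T)^{1/2}}.
$$
Since $\kappa_T(T)^{1/2}\sim e^{T^2/2}/T^2$, the growth condition shows that $\bar c_T\to\bar c$ pointwise.

For every $a>0$ we have $e^{a|t|}\le C_a\{\kappa_t(a+1)+\kappa_t(-a-1)\}$. Each exponential moment of $\rho_T$ thus stays bounded as $T\to\infty$. A subsequence converges weakly to a measure $\rho$ with $\bar c=\int\kappa_t\,\rho(dt)$, which is (4.1). Finally, $\rho\ne0$ because $c$ cannot be affine. ∎

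**Proof of Theorem 5a.** Suppose that the order is selected at every interior $G_0$ with at most three atoms. We show that $c$ is affine, which is impossible.

Translate any given interior point to the origin. Take linearly independent vectors $a_1,a_2$, and put $y_i(\theta)=a_i\cdot\theta$ and $\partial_i=a_i\cdot\nabla$. In the plane spanned by $a_1,a_2$, let $S$ consist of the points with $(y_1,y_2)=(0,0)$, $(\epsilon,0)$ and $(0,\epsilon)$. Let $|\eta|_r$ be the largest absolute derivative of $\eta$ of order $r$ in $\partial_1,\partial_2$ over the planar set $\{y_1^2+y_2^2\le4\epsilon^2\}$. By (A.10), $\eta=c-u_S$ is nonnegative there for small $\epsilon$, and it vanishes on $S$.

Any $C^4$ function with these two properties satisfies
$$
|\eta|_r\le C\epsilon^{4-r}|\eta|_4,\qquad r\le3. \tag{A.12}
$$
To see this, scale to $\epsilon=1$. If (A.12) failed, normalization and the Arzelà–Ascoli theorem would give a nonzero polynomial of degree at most three with the same two properties. It has two double zeros on each side of the triangle $S$, so it vanishes on all three lines. It is then a multiple of $y_1y_2(y_1+y_2-1)$, which changes sign. This contradiction proves (A.12).

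If a polynomial $p(y_1,y_2)$ vanishes together with its gradient on $S$, then $p(\partial_1,\partial_2)u_S=0$. Apply this to the squares and pairwise products of $y_1(y_1-\epsilon)$, $y_1y_2$ and $y_2(y_2-\epsilon)$. Their leading terms include every quartic monomial, so
$$
|u_S|_4\le C\epsilon(|u_S|_3+|u_S|_2).
$$
With (A.12), this yields $|\eta|_4\le|c|_4+C\epsilon+C\epsilon^2|\eta|_4$. Hence $|\eta|_4\le C(|c|_4+\epsilon)$ for small $\epsilon$.

Now take $p=y_1y_2(y_1+y_2-\epsilon)$. Since $p(\partial_1,\partial_2)c=p(\partial_1,\partial_2)\eta$, (A.12) gives
$$
\big|\partial_1\partial_2(\partial_1+\partial_2)c(0)-\epsilon\,\partial_1\partial_2c(0)\big|\le C\epsilon(|c|_4+\epsilon). \tag{A.13}
$$
Let $\epsilon\to0$ and then $a_2\to a_1$. This shows that all third directional derivatives of $c$ vanish at the chosen point. The point was arbitrary, so $c$ is quadratic and $|c|_4=0$. Dividing (A.13) by $\epsilon$ and letting $\epsilon\to0$ now gives $\partial_1\partial_2c=0$ for all independent $a_1,a_2$. Hence $c$ is affine. ∎

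**Proof of Theorem 5b.** Suppose that the order is selected at every finite interior $G_0$. Choose an open rectangle $U=J\times(v_0,v_1)\subset\Theta$ with $v_1<2v_0$. Then $\phi_\theta/f_0\in L^2(f_0)$ whenever $\theta$ and the atoms lie in $U$.

Let $S_j\subset U$ be increasing finite sets with dense union. Lemma 3 gives solutions $u_j$ of the heat equation $\partial_vu=\frac12\partial_\mu^2u$ with $u_j\le c$ on $U$ and $u_j=c$ on $S_j$.

Harnack's inequality [6] bounds a nonnegative solution on a compact subset of $U$ by a constant times its value at any fixed point of $U$ with larger $v$. Apply it to $\sup_Uc-u_j$, using points of $\bigcup S_j$. This shows that the $u_j$ are locally uniformly bounded. By interior estimates, a subsequence converges locally uniformly to a solution. The limit equals $c$ on a dense set, so $c$ solves the heat equation on $U$, and so does $D$.

Now let $G_0$ be a single atom $(\mu_*,v_*)\in U$, and fix $v'\in(v_0,v_*)$. With probability tending to one, $\hat G$ has an atom in $U$ with variance above $v'$, and $D$ attains its maximum $0$ there. By the strong maximum principle [6], $D\equiv0$ on $J\times(v_0,v')$. On this set, therefore,
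$$
\sum_{i=1}^n\frac{\phi_\theta(X_i)}{n\hat f(X_i)}=\beta+\lambda_nc(\theta).
$$

Suppose that two samples of size $n$ both have this property. At a fixed $v$, their left sides differ by a constant for $\mu\in J$, and hence for all $\mu$ by analyticity. Letting $\mu\to\infty$ shows that the constant is zero. Normal densities with distinct centers are linearly independent, so the two samples have the same set of values. The property thus has probability zero, which is a contradiction. ∎

## References

[1] Chen, J. and Khalili, A. (2008). Order selection in finite mixture models with a nonsmooth penalty. *J. Amer. Statist. Assoc.* **103** 1674–1683.

[2] De Castro, Y., Gadat, S., Marteau, C. and Maugis-Rabusseau, C. (2021). SuperMix: Sparse regularization for mixtures. *Ann. Statist.* **49** 1779–1809.

[3] Denoyelle, Q., Duval, V. and Peyré, G. (2017). Support recovery for sparse super-resolution of positive measures. *J. Fourier Anal. Appl.* **23** 1153–1194.

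[4] Duval, V. (2020). A characterization of the non-degenerate source condition in super-resolution. *Inf. Inference* **9** 235–269.

[5] Duval, V. and Peyré, G. (2015). Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.* **15** 1315–1355.

[6] Evans, L. C. (2010). *Partial Differential Equations*, 2nd ed. American Mathematical Society.

[7] Gassiat, É. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

[8] Gassiat, É. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* **59** 1115–1128.

[9] Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

[10] Huang, M., Tang, S. and Yao, W. (2022). Statistical inference for normal mixtures with unknown number of components. *Electron. J. Stat.* **16** 5149–5181.

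[11] Huang, T., Peng, H. and Zhang, K. (2017). Model selection for Gaussian mixture models. *Statist. Sinica* **27** 147–169.

[12] Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā Ser. A* **62** 49–66.

[13] Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Ann. Statist.* **11** 86–94.

[14] Lindsay, B. G. and Roeder, K. (1993). Uniqueness of estimation and identifiability in mixture models. *Canad. J. Statist.* **21** 139–147.

[15] Manole, T. and Khalili, A. (2021). Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. *Ann. Statist.* **49** 3043–3069.

[16] Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. In *Proc. 51st IEEE Symposium on Foundations of Computer Science* 93–102.

[17] Nazarov, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* **5**(4) 3–66.

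[18] Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

[19] Poon, C. and Peyré, G. (2019). Multidimensional sparse super-resolution. *SIAM J. Math. Anal.* **51** 1–44.

[20] Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* **48** 738–762.

[21] Schiebinger, G., Robeva, E. and Recht, B. (2018). Superresolution without separation. *Inf. Inference* **7** 1–30.

[22] Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.

[23] Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
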